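# GLOBAL CONVERGENCE OF THE RESTRICTED BROYDEN CLASS WITH BACKTRACKING ON UNIFORMLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd and Nocedal proved that the BFGS method with a backtracking line search converges globally and superlinearly on uniformly convex problems. We extend their theorem, with the same assumptions on the objective function and the line search, to every method in the restricted Broyden class whose parameter stays away from the DFP value. Convergence is R-linear for twice continuously differentiable functions. It is Q-superlinear if the Hessian is Lipschitz continuous at the solution and the Armijo constant is below 1/2. The proof rests on a property of any $n+1$ consecutive updates that does not depend on the current matrix. Uniform convexity cannot be replaced by convexity: for each member of the class other than BFGS there is a $C^\infty$ convex function of two variables, with bounded level sets, on which backtracking leads to a nonstationary point.

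**Key words.** quasi-Newton methods, Broyden class, backtracking, global convergence

**AMS(MOS) subject classifications.** 65K05, 90C53

**1. Introduction.** This paper asks which quasi-Newton updates can safely be combined with a line search that only shortens steps. We consider the problem

$$\min_{x\in\mathbf R^n} f(x) \tag{1.1}$$

and the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$, $\alpha_k>0$, and $B_1$ is symmetric and positive definite. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, put

$$u_k=\frac{B_ks_k}{(s_k^TB_ks_k)^{1/2}},\qquad v_k=\frac{y_k}{(y_k^Ts_k)^{1/2}},\qquad b_k=\frac{s_k^TB_ks_k}{y_k^Ts_k}. \tag{1.3}$$

The Broyden class consists of the updates $B_{k+1}=B_k(\phi_k)$, where

$$B_k(\phi)=B_k-u_ku_k^T+v_kv_k^T+\phi\,(u_k-\sqrt{b_k}\,v_k)(u_k-\sqrt{b_k}\,v_k)^T. \tag{1.4}$$

The value $\phi=0$ gives BFGS, $\phi=1$ gives DFP, and the interval $[0,1]$ is the restricted class.

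Powell [11] established global convergence of BFGS on convex functions under the Wolfe conditions, and Werner [14] treated other efficient line searches. Two extensions followed. Byrd, Nocedal, and Yuan [4] kept the Wolfe conditions and allowed $\phi_k\in[0,1-\nu]$ with $\nu>0$; for negative parameters and scaling, see [1], [2], [15]. Byrd and Nocedal [3] kept the BFGS update and allowed backtracking, on uniformly convex functions. The recent explicit rates concern BFGS alone [9], [12], exact line searches [8], or local convergence [13]. Liu et al. [10] have shown that DFP can fail on a uniformly convex function even with strong Wolfe steps.

To our knowledge, global convergence with backtracking has not been established for any fixed $\phi\in(0,1)$. Neither classical proof applies. The last term in (1.4) can enlarge $B_k$ by an amount proportional to $b_k$. In [4] this term is controlled by the Wolfe curvature condition, which forces a long step when $b_k$ is large, whereas backtracking may accept an arbitrarily short one. The main tool of [3] is false for every $\phi>0$, as we show in §2.

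We prove convergence for all symmetric matrices that satisfy, for a fixed $\nu\in(0,1]$,

$$\nu B_k(0)\preceq B_{k+1}\preceq B_k(1-\nu\mu_k),\qquad \mu_k=\min\{1,b_k\}. \tag{1.5}$$

This includes the Broyden updates with $\phi_k\in[0,1-\nu]$, and Hoshino's update [7], for which $\phi_k=1/(1+b_k)$. It includes negative parameters $\phi_k\ge(1-\nu)\phi_k^c$, where $\phi_k^c$ makes (1.4) singular. It also permits multiplying $B_k$ by a factor in $[\nu,1]$ before an update with $\phi_k\in[0,1-\nu]$.

Under the uniform convexity and line search assumptions of [3], every such method converges R-linearly (Theorem 3.3). For the Broyden updates in (1.5) with $\phi_k\geq0$, backtracking gives Q-superlinear convergence if the Hessian is Lipschitz continuous at the solution and the Armijo constant is below 1/2 (Corollary 4.1). On merely convex functions, backtracking can fail for every fixed $\phi\in(0,1]$ (Theorem 4.1), although Wolfe steps succeed there when $\phi<1$ [4].

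Section 2 studies the updates without reference to an algorithm, §3 contains the convergence analysis, and §4 treats backtracking and the counterexample. Norms are Euclidean, $f_k=f(x_k)$, $\hat s_k=s_k/\|s_k\|$, and $G$ is the Hessian of $f$. We assume $g_k\ne0$ for all $k$.

**2. Two properties of the Broyden updates.** In this section $s_k\neq0$ and $y_k$ are arbitrary vectors such that

$$y_k^Ts_k\ge m\|s_k\|^2,\qquad \|y_k\|^2\le M\,y_k^Ts_k, \tag{2.1}$$

with $m>0$. It follows that $\|v_k\|^2\le M$, $\|y_k\|\le M\|s_k\|$, and $v_k^T\hat s_k\ge\sqrt m$. Let $\theta_k$ be the angle between $s_k$ and $B_ks_k$, and define

$$q_k=\hat s_k^TB_k\hat s_k,\qquad p_k=\|u_k\|^2=\frac{q_k}{\cos^2\theta_k}.$$

Then

$$q_k/M\le b_k\le q_k/m,\qquad q_k\le p_k\le \operatorname{tr}(B_k). \tag{2.2}$$

For BFGS, Theorem 2.1 of [3] states that (2.1) alone keeps $q_k$ and $p_k$ between positive constants at a fixed fraction of the indices. This fails for any fixed $\phi>0$. Take $n=2$, let $s_k$ alternate between the two coordinate vectors, and let $y_k=s_k\pm(2/\phi)^{1/2}s_{k+1}$. Then (2.1) holds and $b_k=q_k$. For a suitable choice of sign,

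$$q_{k+1}\ge\phi\,[(u_k-\sqrt{q_k}\,y_k)^Ts_{k+1}]^2\ge2q_k,$$

so $q_k\to\infty$.

Our replacement is a statement about every block of $n+1$ updates. It holds however ill conditioned the matrices are.

THEOREM 2.1. *Let the matrices $B_k$ be positive definite, and suppose that (2.1) and $B_{k+1}\succeq\nu B_k(0)$ hold for all $k$. Then for every $k$ there are indices $k\le i\le j\le k+n$ such that*

$$(u_i^T\hat s_j)^2\ge\beta\equiv\frac{m(\nu m/M)^n}{(n+1)\,[(n+1)!]^2}. \tag{2.3}$$

*Proof.* Suppose that (2.3) fails for all such pairs. Fix $j$ and let $a_i=\hat s_j^TB_i\hat s_j$. Then $a_j=(u_j^T\hat s_j)^2<\beta$. For $k\le i<j$, the lower bound on $B_{i+1}$ gives

$$a_i+(v_i^T\hat s_j)^2\le \nu^{-1}a_{i+1}+(u_i^T\hat s_j)^2\le\nu^{-1}a_{i+1}+\beta .$$

Since $a_i\ge0$, backward induction on $i$ yields

$$(v_i^T\hat s_j)^2\le(n+1)\nu^{-n}\beta,\qquad k\le i<j\le k+n. \tag{2.4}$$

The matrix of order $n+1$ with entries $v_i^T\hat s_j$, $k\le i,j\le k+n$, has rank at most $n$, so its determinant is zero. In the expansion of this determinant the diagonal term is at least $m^{(n+1)/2}$. Every other term contains an entry above the diagonal. By (2.4), its absolute value is at most

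$$M^{n/2}[(n+1)\nu^{-n}\beta]^{1/2}=\frac{m^{(n+1)/2}}{(n+1)!}.$$

There are fewer than $(n+1)!$ such terms, so the determinant is positive. This is a contradiction. □

The second property identifies two situations in which the conclusion of [3] survives. Its proof combines trace estimates of the kind used in [4] with the function

$$\psi(B)=\operatorname{tr}(B)-\ln\det(B)$$

introduced in [3]. Considering eigenvalues shows that $\psi(B)\ge n$ and $\operatorname{tr}(B)\le2\psi(B)$. We also use the standard identity $\det B_k(0)=\det(B_k)/b_k$ and the following consequence of (1.4):

$$\operatorname{tr}B_k(\phi)=\operatorname{tr}(B_k)+\|v_k\|^2-(1-\phi)p_k+\phi T_k,\qquad T_k=b_k\|v_k\|^2-2\sqrt{b_k}\,u_k^Tv_k. \tag{2.5}$$

THEOREM 2.2. *Suppose that (1.5) and (2.1) hold for all $k$, and that for each sufficiently large $k$ either*

$$\cos^2\theta_k\le\frac{\nu^2m}{20M} \tag{2.6}$$

*or*

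$$\|y_k-s_k\|\le\frac{\sqrt\nu}{10}\,\|s_k\|. \tag{2.7}$$

*Then there are $\beta_1,\beta_2>0$ such that, for every $K\geq1$, at least $K/2$ of the indices $k\le K$ satisfy*

$$q_k\ge\beta_1,\qquad p_k\le\beta_2. \tag{2.8}$$

*Proof.* The letter $C$ denotes constants independent of $k$. We first show that either hypothesis implies

$$T_k\le\frac\nu2\,\mu_kp_k+C. \tag{2.9}$$

Since $b_k/\mu_k=\max\{1,b_k\}$, we always have

$$T_k\le Mb_k+2(Mb_kp_k)^{1/2}\le\frac\nu4\,\mu_kp_k+\frac{5M}{\nu}\max\{1,b_k\}.$$

This gives (2.9) if $b_k\le1$. If $b_k>1$ and (2.6) holds, then $b_k\le p_k\cos^2\theta_k/m$ shows that the last term is at most $\nu\mu_kp_k/4$, and (2.9) follows again.

Now let $b_k>1$, assume (2.7), and put $\epsilon_k=\|y_k-s_k\|/\|s_k\|$. Then $\|v_k\|^2\le(1+\epsilon_k)^2/(1-\epsilon_k)\le3/2$, and

$$\left|\sqrt{b_k}\,u_k^Tv_k-b_k\right|=\frac{|(y_k-s_k)^TB_ks_k|}{y_k^Ts_k}\le2\epsilon_k(b_kp_k)^{1/2}. \tag{2.10}$$

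Hence $T_k\le-b_k/2+4\epsilon_k(b_kp_k)^{1/2}\le8\epsilon_k^2p_k$, which proves (2.9) in this case too.

By (1.5), (2.5), and (2.9), for all large $k$,

$$\operatorname{tr}(B_{k+1})\le\operatorname{tr}(B_k)+C-\frac\nu2\,\mu_kp_k,\qquad \det(B_{k+1})\ge\nu^n\det(B_k)/b_k .$$

If $b_k\le1$, then $\ln b_k=\ln\mu_k$. If $b_k>1$, then $\ln b_k\le\ln(p_k/m)\le\nu p_k/4+C$. In both cases

$$\psi(B_{k+1})\le\psi(B_k)+C-\omega_k,\qquad \omega_k=\frac\nu4\,\mu_kp_k-\ln\mu_k\ge0 .$$

Summing, and absorbing finitely many initial terms, we find $C'$ such that $\sum_{k\le K}\omega_k\le C'K$ for all $K$. Thus $\omega_k\le2C'$ for at least half of the indices $k\le K$. For these indices $q_k\ge m\mu_k\ge me^{-2C'}$ and $p_k\le8C'e^{2C'}/\nu$. □

**3. Convergence of the Broyden class.** We return to the iteration (1.2) and adopt the hypotheses of [3]. Let $D=\{x:f(x)\le f(x_1)\}$.

*Assumptions* 3.1. The function $f$ is of class $C^2$, the set $D$ is convex, and $mI\preceq G(x)\preceq MI$ on $D$, with $m>0$.

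Under these assumptions we write $x_*$ for the minimizer and $f_*=f(x_*)$. Our first two results need only the weaker condition

$$f\in C^2,\qquad mI\preceq G(x)\preceq MI\quad\text{on each segment }[x_k,x_{k+1}]. \tag{3.1}$$

This implies (2.1), because $y_k$ is the product of an averaged Hessian with $s_k$.

Put $\gamma_k=-g_k^Td_k$. From (1.2),

$$u_k=-\frac{g_k}{\sqrt{\gamma_k}},\qquad p_k=\frac{\|g_k\|^2}{\gamma_k},\qquad \gamma_kq_k=(g_k^T\hat s_k)^2=\|g_k\|^2\cos^2\theta_k. \tag{3.2}$$

Of the line search we require that, for some $\eta_0>0$ and all $k$,

$$f_k-f_{k+1}\ge\eta_0\min\left\{\frac{(g_k^Td_k)^2}{\|d_k\|^2},\,-g_k^Td_k\right\}=\eta_0\gamma_k\min\{q_k,1\}. \tag{3.3}$$

This is the pair of alternatives used in [3]. Wolfe, Goldstein, and exact searches always achieve a multiple of the first term in the minimum, but backtracking may achieve only the second. The next theorem shows that the missing decrease is recovered within $n+1$ further iterations. It covers the whole restricted class, including DFP.

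THEOREM 3.1. *Suppose that (3.1), (3.3), and $\nu B_k(0)\preceq B_{k+1}\preceq B_k(1)$ hold for all $k$. There is $c>0$, depending only on $n,m,M,\nu,\eta_0$, such that for every $k$*

$$f_k-f_{k+n+1}\ge c\,g_k^T(B_k+I)^{-1}g_k, \tag{3.4}$$

$$f_k-f_{k+n+2}\ge c\,\|g_k\|^2\cos^2\theta_k. \tag{3.5}$$

*Proof.* Define

$$\Gamma_i=g_i^T(B_i+I)^{-1}g_i,\qquad E=f_k-f_{k+n+1},\qquad A=4(2+M+2M/m).$$

Suppose that $E\le\epsilon\Gamma_k$. We derive a contradiction when $\epsilon$ is below a threshold that depends only on the listed constants.

We first show by induction that, for $i=k,\dots,k+n$,

$$\Gamma_i\ge A^{-(i-k)}\Gamma_k,\qquad |g_i^T\hat s_i|\le(E/\eta_0)^{1/2},\qquad \|y_i\|\le\frac{2M}{m}(E/\eta_0)^{1/2}. \tag{3.6}$$

The first inequality is trivial for $i=k$. Assume it for some $i$. If $\epsilon<\eta_0A^{-n}$, then

$$\eta_0\gamma_i\ge\eta_0\Gamma_i>E\ge f_i-f_{i+1}.$$

Thus (3.3) forces $q_i<1$ and $\gamma_iq_i\le E/\eta_0$, which by (3.2) is the second inequality. Since

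$$0\ge f_{i+1}-f_i\ge g_i^Ts_i+\frac m2\|s_i\|^2,$$

we have $\|s_i\|\le2|g_i^T\hat s_i|/m$, and the third inequality follows.

Next, $u_iu_i^T\preceq B_i$ and $b_i\le q_i/m\le1/m$. Therefore

$$B_{i+1}\preceq B_i(1)\preceq B_i+u_iu_i^T+(1+2b_i)v_iv_i^T\preceq2B_i+(M+2M/m)I,$$

so that $B_{i+1}+I\preceq(A/4)(B_i+I)$. The triangle inequality in the norm defined by $(B_i+I)^{-1}$ now gives

$$\Gamma_{i+1}^{1/2}\ge2A^{-1/2}\left(\Gamma_i^{1/2}-\|y_i\|\right).$$

For small $\epsilon$, (3.6) implies $\|y_i\|\le\Gamma_i^{1/2}/2$. Hence $\Gamma_{i+1}\ge\Gamma_i/A$, which completes the induction.

For $k\le i\le j\le k+n$ it follows from (3.6) that

$$|g_i^T\hat s_j|\le|g_j^T\hat s_j|+\sum_{l=i}^{j-1}\|y_l\|\le(1+2nM/m)(E/\eta_0)^{1/2}.$$

Since $\gamma_i\ge A^{-n}\Gamma_k$, we obtain

$$(u_i^T\hat s_j)^2=\frac{(g_i^T\hat s_j)^2}{\gamma_i}\le(1+2nM/m)^2A^n\epsilon/\eta_0 .$$

For small $\epsilon$ this contradicts Theorem 2.1, and (3.4) is proved.

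To prove (3.5), let $\lambda=g_{k+1}^T\hat s_k$. We have $s_k^TB_{k+1}s_k\le s_k^TB_k(1)s_k=y_k^Ts_k\le M\|s_k\|^2$. The Cauchy–Schwarz inequality and (3.4) give

$$\lambda^2\le(1+M)\Gamma_{k+1}\le\frac{1+M}{c}\,(f_{k+1}-f_{k+n+2}).$$

Also, by (3.1),

$$f_k-f_{k+1}\ge-\lambda\|s_k\|+\frac m2\|s_k\|^2\ge\frac m4\|s_k\|^2-\frac{\lambda^2}m .$$

Thus $\lambda^2$ and $\|s_k\|^2$ are both bounded by constant multiples of $f_k-f_{k+n+2}$. Since $|g_k^T\hat s_k|\le|\lambda|+M\|s_k\|$, (3.5) follows after decreasing $c$. □

In particular, if $f$ is bounded below, these methods satisfy Zoutendijk's condition

$$\sum_k\|g_k\|^2\cos^2\theta_k<\infty, \tag{3.7}$$

although no curvature condition has been imposed. This is the missing ingredient in the argument by contradiction of [4].

THEOREM 3.2. *If $f$ is bounded below and (1.5), (3.1), and (3.3) hold for all $k$, then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|$ is bounded away from zero. By (3.7), $\cos\theta_k\to0$, so (2.6) holds for large $k$. Theorem 2.2 provides infinitely many indices that satisfy (2.8). At each of them, (3.2) and (3.3) give

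$$f_k-f_{k+1}\ge\frac{\eta_0\min\{\beta_1,1\}}{\beta_2}\,\|g_k\|^2. \tag{3.8}$$

Hence $f_k\to-\infty$, a contradiction. □

We can now prove the main result. For BFGS it reduces to Corollary 3.1 of [3].

THEOREM 3.3. *Let Assumptions 3.1 hold and let $B_1$ be any symmetric positive definite matrix. Suppose that the matrices satisfy (1.5) and the steplengths satisfy (3.3). Then $x_k\to x_*$, and there is $r\in[0,1)$ such that*

$$f_{k+1}-f_*\le r^k(f_1-f_*)\quad\text{for all }k. \tag{3.9}$$

*In particular, $\sum_k\|x_k-x_*\|<\infty$.*

*Proof.* The iterates remain in $D$, so (3.1) holds, and

$$\frac m2\|x_k-x_*\|^2\le f_k-f_*\le\frac1{2m}\|g_k\|^2. \tag{3.10}$$

Since $\{f_k\}$ is decreasing, Theorem 3.2 shows that $x_k\to x_*$.

Make a linear change of variables so that $G(x_*)=I$. This preserves (1.2), (1.5), $b_k$, and $\gamma_k$, and changes $q_k$ by a factor lying between two positive constants. Assumptions 3.1 and (3.3) therefore remain valid with new constants.

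By continuity of $G$, condition (2.7) now holds for large $k$. By Theorem 2.2, (3.8) holds for at least half of the indices in each interval $[1,K]$. By (3.10), each such iteration multiplies $f_k-f_*$ by at most a fixed number $r^2<1$, and the other iterations do not increase it. This proves (3.9). Summability follows from (3.10). □

The passage from summable errors to the Dennis–Moré condition [5] is known for the restricted class; see Griewank and Toint [6]. We include a short proof in the manner of [3].

THEOREM 3.4. *In addition to the hypotheses of Theorem 3.3, suppose that $B_{k+1}=B_k(\phi_k)$ with $0\le\phi_k\le1-\nu\mu_k$, and that $\|G(x)-G(x_*)\|\le L\|x-x_*\|$ near $x_*$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|(B_k-G(x_*))s_k\|}{\|s_k\|}=0. \tag{3.11}$$

*Proof.* Again take $G(x_*)=I$. By Theorem 3.3, the numbers $\epsilon_k=\|y_k-s_k\|/\|s_k\|$ are summable. We have $\|v_k\|^2=1+O(\epsilon_k)$ and $b_k=q_k(1+O(\epsilon_k))$. By (2.10), $T_k=-q_k+O(\epsilon_kp_k)$. Moreover, $\det(B_{k+1})\ge\det(B_k)/b_k$ because $\phi_k\ge0$. Using (2.5) and $1+p_k\le3\psi(B_k)$, we obtain for large $k$

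$$\psi(B_{k+1})\le(1+C\epsilon_k)\psi(B_k)-(q_k-1-\ln q_k)-(1-\phi_k)(p_k-q_k).$$

Both subtracted terms are nonnegative. Hence $\psi(B_k)$ is bounded, which bounds $B_k$ and $B_k^{-1}$, and both terms are summable. The first gives $q_k\to1$, and so $\mu_k\to1$. The second then gives $p_k\to1$. Finally,

$$\|(B_k-I)\hat s_k\|^2=p_kq_k-2q_k+1\to0.\qquad\square$$

**4. Backtracking line search.** We now apply these results to the following standard procedure, and then show that they do not extend to all convex functions.

ALGORITHM 4.1. Fix $\eta\in(0,1)$ and $0<\tau\le\tau'<1$. Begin with $\alpha=1$. While the Armijo condition

$$f(x_k+\alpha d_k)\le f_k-\eta\alpha\gamma_k \tag{4.1}$$

fails, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$. Let $\alpha_k$ be the first value accepted.

The next lemma is essentially Lemma 4.1 of [3]. We repeat the argument because we need it without a lower bound on $G$.

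LEMMA 4.1. *If $f\in C^2$ is bounded below and $G\preceq MI$ on $D$, then Algorithm 4.1 terminates and satisfies (3.3).*

*Proof.* Condition (4.1) holds strictly for small $\alpha>0$ and fails for large $\alpha$. Let $\bar\alpha$ be the least positive value that gives equality. The segment from $x_k$ to $x_k+\bar\alpha d_k$ lies in $D$, so Taylor's theorem gives

$$(1-\eta)\bar\alpha\gamma_k\le\tfrac12M\bar\alpha^2\|d_k\|^2,$$

that is, $\bar\alpha\ge2(1-\eta)q_k/M$. Every rejected value exceeds $\bar\alpha$. Hence $\alpha_k\ge\min\{1,2\tau(1-\eta)q_k/M\}$, and (4.1) yields (3.3). □

COROLLARY 4.1. *Under Assumptions 3.1, every method satisfying (1.5) converges R-linearly with Algorithm 4.1. If the hypotheses of Theorem 3.4 hold and $\eta<1/2$, then $\alpha_k=1$ for all large $k$ and the convergence is Q-superlinear.*

*Proof.* The first statement follows from Lemma 4.1 and Theorem 3.3. For the second we use the argument of Dennis and Moré [5], with $G(x_*)=I$. By (3.11), $g_k=-d_k+o(\|d_k\|)$, and so $d_k\to0$. Taylor's theorem gives

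$$f(x_k+d_k)-f_k=-(\tfrac12+o(1))\gamma_k,$$

so the unit step is eventually accepted. Then $g_{k+1}=g_k+d_k+o(\|d_k\|)=o(\|g_k\|)$. □

For convex functions, failure is possible only in the presence of a singular Hessian.

COROLLARY 4.2. *Let $f\in C^2$ be convex and let $D$ be bounded. Suppose that Algorithm 4.1 is used, and that $y_k^Ts_k>0$ and (1.5) hold for all $k$. Then either $f_k\to\min f$, or $G$ is singular at some limit point of $\{x_k\}$.*

*Proof.* Suppose that $G$ is positive definite on the compact set of limit points. Then there are $m,\rho>0$ such that, for large $k$, $G\succeq mI$ on the ball of radius $\rho$ about $x_k$. By convexity and (4.1),

$$\frac m2\|s_k\|\min\{\|s_k\|,\rho\}\le f_{k+1}-f_k-g_k^Ts_k\le\frac{f_k-f_{k+1}}{\eta}\to0 .$$

Thus $s_k\to0$, and (3.1) holds from some index on. Lemma 4.1 and Theorem 3.2 give $\liminf\|g_k\|=0$. The result follows from $f_k-\min f\le\|g_k\|\operatorname{diam}D$ and the monotonicity of $\{f_k\}$. □

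Such failure does occur, however small the positive parameter $\phi$ is.

THEOREM 4.1. *Let $\phi\in(0,1]$, $\eta\in(0,1/2)$, and $\tau=\tau'\in(0,1)$. There are a convex function $f\in C^\infty(\mathbf R^2)$, with bounded Hessian and bounded level sets, and initial data $x_1,B_1$ with the following property. The method $B_{k+1}=B_k(\phi)$ with Algorithm 4.1 has $y_k^Ts_k>0$ for all $k$, and its iterates converge to a point where $\nabla f\ne0$.*

*Proof.* We construct $f$ in stages, each of which determines two iterations. The first iteration makes $B_k$ very large across the current search line. The second moves nearly to the minimizer along that line.

*Preliminaries.* For a unit vector $e$, let $e^\perp$ be its counterclockwise rotation through a right angle. Take $e=\hat s_k$. Both $B_k-u_ku_k^T$ and the last term of (1.4) annihilate $e$, so

$$B_{k+1}=c_k\,e^\perp e^{\perp T}+v_kv_k^T,\qquad c_k=\frac1{e^{\perp T}B_k^{-1}e^\perp}+\phi\,[(u_k-\sqrt{b_k}\,v_k)^Te^\perp]^2. \tag{4.2}$$

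Define $z_k$ by $y_k^Tz_k=0$ and $z_k^Te^\perp=1$. Then

$$B_{k+1}^{-1}=\frac{s_ks_k^T}{y_k^Ts_k}+\frac{z_kz_k^T}{c_k},\qquad d_{k+1}=-\frac{g_{k+1}^Ts_k}{y_k^Ts_k}\,s_k-\frac{g_k^Tz_k}{c_k}\,z_k. \tag{4.3}$$

Fix a convex $\chi\in C^\infty(\mathbf R)$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi'=1$ on $[3/4,\infty)$. Note that $1/4\le\chi(1)\le1/2$. Our building blocks are the nonnegative convex functions

$$R[\bar x,a,w](x)=w\,\chi\!\left(a^T(x-\bar x)/w\right),\qquad w>0 .$$

Let

$$x_1=0,\qquad g_1=\begin{pmatrix}-1\\1\end{pmatrix},\qquad B_1=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},$$

so that $d_1=(1,0)^T$. Begin with a smooth convex function $F$, with bounded Hessian and bounded level sets, that equals $g_1^Tx$ for $\|x\|\le4$.

Every term added to $F$ will be nonnegative and will vanish near all iterates already generated. Accepted points therefore keep their function values and gradients, and rejected trial points remain rejected. Thus earlier iterations are never altered.

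*The induction hypothesis.* Let $\ell_j=((1-\tau)/8)^{j-1}$ and $\lambda_1=1$. Positive numbers $\lambda_2,\lambda_3,\dots$, depending only on $\tau$ and $\chi$, are specified at the end of the proof. At stage $j$ write

$$k=2j-1,\quad \ell=\ell_j,\quad e=d_k/\|d_k\|,\quad\lambda=-g_k^Te>0,\quad h=g_k^Te^\perp .$$

We maintain the following properties, which hold for $j=1$.

(i) $F$ is affine near the segment $x_k+[0,3\ell]e$, and $\|d_k\|\le\ell$.

(ii) The directions $d_1,\dots,d_k$ turn clockwise, through a total angle less than 1.

(iii) $1/2<h<2$ and $\lambda\le\lambda_j$.

The stage uses three small positive parameters. We choose $\xi$ first, then $\epsilon$, and $t$ last.

*The first iteration.* Put $a=e^\perp+\epsilon e$ and add

$$t\,R[x_k,a,\epsilon\|d_k\|] \tag{4.4}$$

to $F$. By (ii), $a^T(x_i-x_k)\le0$ for $i\le k$, so this term vanishes near those points. For small $t$ the unit step is accepted, and

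$$y_k=ta,\qquad y_k^Ts_k=t\epsilon\|d_k\|,\qquad z_k=e^\perp-e/\epsilon .$$

Moreover,

$$(u_k-\sqrt{b_k}\,v_k)^Te^\perp=-\frac h{\sqrt{\gamma_k}}-\frac{\sqrt{\gamma_k}}{\epsilon\|d_k\|}.$$

Hence $c_k$ does not depend on $t$, and

$$c_k\ge\frac{\phi\gamma_k}{\epsilon^2\|d_k\|^2}. \tag{4.5}$$

This is where $\phi>0$ is used. By (4.3),

$$d_{k+1}=\left(\frac\lambda{t\epsilon}-1\right)d_k-\frac{h+\lambda/\epsilon}{c_k}\,z_k .$$

As $t\to0$ we have $\|d_{k+1}\|\to\infty$, and $e'=d_{k+1}/\|d_{k+1}\|$ is obtained from $e$ by a clockwise turn of size $O(t)$. Consequently

$$\lambda'\equiv-g_{k+1}^Te'\to\lambda,\qquad h'\equiv g_{k+1}^Te'^\perp\to h .$$

The first formula in (4.3) gives $e'^{\perp T}B_{k+1}^{-1}e'^\perp=1/c_k+O(t)$. By (4.2), for small $t$ and any admissible $y_{k+1}$,

$$c_{k+1}\ge c_k/2. \tag{4.6}$$

For small $t$ we also have $a^Te'>0$, and the current $F$ is affine near $x_{k+1}+[0,2\ell]e'$.

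*The second iteration.* For small $t$ there is an integer $i\ge1$ such that $\sigma=\tau^i\|d_{k+1}\|$ lies in $(\tau\ell,\ell]$. Set $x_{k+2}=x_{k+1}+\sigma e'$ and add

$$(1-\xi)\lambda'\,R[x_{k+1},e',\sigma]+\frac{4\lambda'}{1-\tau}\,R\!\left[x_{k+2},e',\frac{(1-\tau)\sigma}\tau\right] \tag{4.7}$$

to $F$. Both terms vanish near $x_1,\dots,x_{k+1}$. The bounds on $\chi(1)$ and convexity give

$$F(x_{k+2})\le F(x_{k+1})-\tfrac12\lambda'\sigma,\qquad F\!\left(x_{k+1}+\frac\sigma\tau e'\right)\ge F(x_{k+1}).$$

Thus the trial step of length $\sigma/\tau$ is rejected, as are all longer ones by convexity, and $x_{k+2}$ is accepted. Now $y_{k+1}=(1-\xi)\lambda'e'$, so $y_{k+1}^Ts_{k+1}>0$ and $z_{k+1}=e'^\perp$. By (4.3),

$$d_{k+2}=\frac{\xi\sigma}{1-\xi}\,e'-\frac{h'}{c_{k+1}}\,e'^\perp .$$

By (4.5) and (4.6), $e''=d_{k+2}/\|d_{k+2}\|$ is obtained from $e'$ by a clockwise turn of size $O(\epsilon^2)$. The constant here depends on $\xi$ and on the data at the start of the stage, but is uniform for all sufficiently small $t$. It follows that

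$$\|d_{k+2}\|\le\frac{\xi\ell}{1-\xi}+O(\epsilon^2),\qquad -g_{k+2}^Te''=\xi\lambda'+O(\epsilon^2),\qquad g_{k+2}^Te''^\perp=h'+O(\epsilon^2).$$

Choosing $\xi$, $\epsilon$, and $t$ small, in this order, we obtain (ii), (iii), and $\|d_{k+2}\|\le\ell_{j+1}$ for the next stage.

It remains to check that the new $F$ is affine near the segment $S=x_{k+2}+[0,3\ell_{j+1}]e''$. Since $\|d_k\|+\sigma+3\ell_{j+1}<3\ell$, this segment lies in the neighborhood given by (i) when $\epsilon$ and $t$ are small. Next, $a^Te'\to\epsilon$ as $t\to0$, and $a^Te''=a^Te'+O(\epsilon^2)$, so we may assume $a^Te''>0$. Hence the argument of $\chi$ in (4.4) is at least 1 on $S$. The same is true in the first term of (4.7). In the second term of (4.7) the argument on $S$ is at most $3\ell_{j+1}/((1-\tau)\ell)=3/8$. All three terms are therefore affine near $S$, and the induction is complete.

*The limit.* Since $\tau\ell_j<\sigma\le\ell_j$, the derivatives of (4.7) of orders $1,\dots,j+1$ are bounded on $\mathbf R^2$ by $K_j\lambda'$, where $K_j$ depends only on $j$, $\tau$, and $\chi$. Define $\lambda_j=2^{-j}/K_j$ for $j\ge2$. At each stage take $t$ so small that $\lambda'\le2\lambda$ and that the same derivatives of (4.4) are bounded by $2^{-j}$.

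All added terms vanish at $x_1$. Their series therefore converges, with all its derivatives, uniformly on bounded sets. The limit $f$ of the functions $F$ is convex and $C^\infty$, and has a bounded Hessian. Its level sets are bounded because it dominates the initial $F$. The method applied to $f$ generates the points constructed above. Since $\sum\|s_k\|\le2\sum\ell_j<\infty$, these points converge. By (iii), the gradient at their limit has norm at least $1/2$. □

The method is invariant under linear changes of variables, so the example can also be arranged to have $B_1=I$.

**5. Final remarks.** On uniformly convex problems, the convergence theorem of [3] holds for every fixed $\phi\in[0,1)$, and its linear part holds throughout the larger class (1.5). The new step is Theorem 3.1. Because no $n+1$ directions can be nearly conjugate, the decrease lost in a step that is too short is recovered, up to a constant factor, within a bounded number of iterations.

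Two hypotheses of Theorem 3.3 cannot be removed. Uniform convexity cannot be weakened to convexity, by Theorem 4.1. The class (1.5) cannot be enlarged to contain DFP, since the Wolfe steps in the example of [10] satisfy (3.3).

The results are qualitative. The constant in Theorem 3.1 deteriorates rapidly with $n$, and we have not estimated the factor $r$ in (3.9). In particular, we do not improve the explicit BFGS bounds of [9] and [12]. Theorem 4.1 says nothing about $\phi=0$. Finally, Theorem 3.1 gives Zoutendijk's condition for DFP with Algorithm 4.1, but we have not determined whether that combination converges on all uniformly convex functions.

## REFERENCES

[1] M. AL-BAALI, *Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions*, Comput. Optim. Appl., 9 (1998), pp. 191–203.

[2] R. H. BYRD, D. C. LIU, AND J. NOCEDAL, *On the behavior of Broyden's class of quasi-Newton methods*, SIAM J. Optim., 2 (1992), pp. 533–557.

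[3] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[4] R. H. BYRD, J. NOCEDAL, AND Y. YUAN, *Global convergence of a class of quasi-Newton methods on convex problems*, SIAM J. Numer. Anal., 24 (1987), pp. 1171–1190.

[5] J. E. DENNIS AND J. J. MORÉ, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[6] A. GRIEWANK AND PH. L. TOINT, *Local convergence analysis for partitioned quasi-Newton updates*, Numer. Math., 39 (1982), pp. 429–448.

[7] S. HOSHINO, *A formulation of variable metric methods*, J. Inst. Math. Appl., 10 (1972), pp. 394–403.

[8] Q. JIN, R. JIANG, AND A. MOKHTARI, *Non-asymptotic global convergence rates of BFGS with exact line search*, arXiv:2404.01267, 2024.

[9] Q. JIN, R. JIANG, AND A. MOKHTARI, *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, arXiv:2404.16731, 2024.

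[10] B. LIU, Z. WANG, Z. WEN, L. ZHANG, AND Y. YUAN, *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[11] M. J. D. POWELL, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM–AMS Proceedings, Vol. IX, R. W. Cottle and C. E. Lemke, eds., American Mathematical Society, Providence, RI, 1976.

[12] A. RODOMANOV, *Global complexity analysis of BFGS*, arXiv:2404.15051, 2024.

[13] A. RODOMANOV AND YU. NESTEROV, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

[14] J. WERNER, *Über die globale Konvergenz von Variable-Metrik-Verfahren mit nicht-exakter Schrittweitenbestimmung*, Numer. Math., 31 (1978), pp. 321–334.

[15] Y. ZHANG AND R. P. TEWARSON, *Quasi-Newton algorithms with updates from the preconvex part of Broyden's family*, IMA J. Numer. Anal., 8 (1988), pp. 487–509.
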